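\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}

\title{Finite reduction of isolated efficiency\\ in convex multiobjective SIP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an isolated efficient solution of a convex multiobjective semi-infinite program in $n\ge2$ variables. We ask what fraction of its isolation constant can always be retained by a subproblem made of $N$ of the objectives and constraints, where $N\ge C_0n$ and $C_0$ is an absolute constant. For the least favourable norm the answer has order $\min\{N/n^2,n^{-1/2}\}$, as long as $N$ is bounded by a fixed power of $n$. For every absolute norm it is equivalent to a constant defined by zonoid trimmed regions of depth $n/N$, and we compute its order for each $\ell_q$ norm. The reduction is exact under the Abadie constraint qualification, and it holds up to an arbitrarily small additive error without any qualification. In geometric language, these are quantitative Steinitz and Helly theorems with $N$ points or sets. They rest on a selection theorem proved with an entropic barrier: the zonoid trimmed region of depth $1/\lambda$ of a centered, finitely supported probability measure, shrunk by an absolute factor, lies in the convex hull of $O(\lambda n)$ of its atoms.
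\end{abstract}

\section{Introduction}

A convex multiobjective semi-infinite programming (MOSIP) problem has the form
\[
(P)\qquad \text{minimize } f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le0,\ t\in T.
\]
Its \emph{data} are the convex functions $f_i:\R^n\to\R$, $i\in I:=\{1,\dots,p\}$, and the proper lower semicontinuous convex functions $g_t$, indexed by an arbitrary set $T$. Let $S$ be the feasible set and fix a norm $\|\cdot\|$ on $\R^n$. A point $\hx\in S$ is an \emph{isolated efficient solution} with constant $\nu>0$ if
\begin{equation}\label{iso}
\max_{i\in I}\{f_i(x)-f_i(\hx)\}\ge\nu\|x-\hx\|\qquad\forall x\in S.
\end{equation}
The constant measures robustness: $\hx$ stays efficient when functions with Lipschitz constants smaller than $\nu$ are added to the objectives.

Goberna and Kanzi \cite{GK} certify isolated efficiency by a perturbed Karush--Kuhn--Tucker (KKT) condition. It asks every vector $w$ in a ball around the origin to be a KKT combination of subgradients of the objectives and of finitely many active constraints. These constraints are allowed to change with $w$, so the certificate as a whole may involve infinitely many of them. For optimality in scalar convex SIP, Helly's theorem gives, under mild assumptions, a single subproblem with $n$ constraints that does the whole job \cite{Bor}. Our aim is the counterpart for isolated efficiency. Since the constant is part of the information, the question is quantitative: \emph{what fraction of $\nu$ can be certified by one subproblem with $N$ data?}

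We denote this fraction by $\sigma(K,N)$, where $K$ is the dual unit ball. It coincides with a classical geometric quantity: the supremum of the numbers $r$ such that every set whose convex hull contains $K$ has $N$ points whose convex hull contains $rK$. The earlier results closest to ours are the following, where $c$ stands for positive absolute constants.

\begin{itemize}
\item \cite{BKP}, \cite{AAK}, \cite{IN} and \cite{Iv} deal with $N=2n$, the smallest number for which $\sigma$ is positive. For the Euclidean norm, B\'ar\'any, Katchalski and Pach conjectured the order $n^{-1/2}$, and \cite{IN} proves $\sigma\ge1/(6n^2)$.
\item \cite{Br} yields $\sigma\ge cn^{-3/2}$ for every norm when $N$ is a large multiple of $n$.
\item \cite{KMY} and \cite{DS} deal with larger $N$. One can inscribe a polytope in $K$ and apply Carath\'eodory's theorem to each vertex, at the price of $n+1$ points per vertex. With the polytopes of \cite{Ba} this gives $\sigma\ge cn^{-1/2}$ for every norm, using $O(n^2)$ points. With the known approximations of $\ell_q$ balls \cite{CP,BGK} it gives the right order for those norms once $N\ge n^{2+\varepsilon}$.
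\end{itemize}

The last method needs at least about $n^2$ points. The main subject of this paper is the range between $n$ and $n^2$, where the answer turns out not to be governed by polytopal approximation of $K$. For $n\ge2$ and $N\ge C_0n$ we prove the following.

\begin{itemize}
\item For every norm, $\sigma(K,N)\ge c\,\delta(K,N/n)$. Here $\delta(K,\lambda)$ measures how large a multiple of $K$ fits in a zonoid trimmed region of depth $1/\lambda$ of a measure on $K$. For absolute norms the reverse inequality holds with another constant (Theorem~\ref{char}).
\item For every norm, $\sigma(K,N)\ge c\min\{N/n^2,n^{-1/2}\}$, and this order is attained when $N$ is at most a fixed power of $n$ (Theorem~\ref{worst}). So, in the worst case, the certified constant grows linearly with $N$ up to $N\approx n^{3/2}$, and a further polynomial increase of $N$ gains only a constant factor.
\item For the $\ell_q$ norm, with $L:=\min\{n,\log(N/n)\}$, the order of $\sigma(K,N)$ is $\sqrt{L/n}$ if $q\le2$ and $\min\{(N/n^2)^{1-1/q},(L/n)^{1/q}\}$ if $q>2$, with constants depending only on $q$ (Theorem~\ref{lq}).
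\end{itemize}

The proof gives $C_0=2\cdot10^6$, a value we have not tried to lower. The lower bounds are not claimed for $2n\le N<C_0n$.

The main tool is a sparsification theorem for zonotopes $Z=\sum_j[0,u_j]$ in $\R^d$ with $-Z\subseteq\beta Z$, which uses $O(\beta d)$ segments (Proposition~\ref{sparse}). Both the linear dependence on $\beta$ and the absence of logarithms are needed for the orders above. Random sampling gives bounds of this kind with extra logarithmic factors; see \cite{IT} for directed graphs and \cite{MO} for regression. Our proof follows the barrier scheme of Batson, Spielman and Srivastava \cite{BSS}. It also borrows from Reis and Rothvoss \cite{RR} the idea of measuring the slack in an inclusion of zonotopes by the size of a Minkowski difference. They treat symmetric zonotopes and use the volume. Volume does not see where the origin lies, which is the whole difficulty when $\beta$ is large, so we use instead the entropic barrier of Bubeck and Eldan \cite{BE}, evaluated at the origin and regarded as a function of the body. A different variational scheme, for spectral sparsification with linear constraints, is applied to functional Helly theorems in \cite{Fr}.

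Section 2 defines the constants $\sigma$ and $\delta$ and links $\sigma$ with $(P)$. Section 3 proves the selection theorem and compares $\sigma$ with $\delta$. The constants are then evaluated for the least favourable norm (Section 4) and for the $\ell_q$ norms (Section 5).

\section{Reduction constants}

Throughout, $n\ge2$, $B$ is the unit ball of $\|\cdot\|$, and $K:=B^\circ$, where $M^\circ:=\{y\mid\ip{y}{x}\le1\ \forall x\in M\}$. The support function of $M$ is $h_M$, so $h_K=\|\cdot\|$. We write $y_+:=\max\{y,0\}$. The norm is \emph{absolute} if it is invariant under changes of sign of the coordinates. Convex conical hulls contain the origin. As in \cite{GK}, we attach to $\hx\in S$ the sets
\[
F(\hx):=\bigcup_{i\in I}\partial f_i(\hx),\quad G(\hx):=\bigcup_{t:\,g_t(\hx)=0}\partial g_t(\hx),\quad F_*(\hx):=\conv F(\hx),\quad G_*(\hx):=\cone G(\hx).
\]
The only qualification we use concerns the normal cone $N_S(\hx)$:
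\begin{equation}\label{Q}
N_S(\hx)\subseteq\overline{G_*(\hx)}.
\end{equation}
It follows from the local Farkas--Minkowski qualification and, by taking polars, from the Abadie qualification of \cite{GK}.

The following objects are used in the rest of the paper.

\begin{itemize}
\item A \emph{subproblem} is a pair $(J,U)$ of finite sets $J\subseteq I$, $U\subseteq T$. Its \emph{size} is $|J|+|U|$. We put
\[
S_U:=\{x\mid g_t(x)\le0\ \forall t\in U\},\qquad \Delta_J(x):=\max\big(\{0\}\cup\{f_i(x)-f_i(\hx)\mid i\in J\}\big).
\]
The subproblem \emph{isolates} $\hx$ with constant $\nu'>0$ if $\Delta_J(x)\ge\nu'\|x-\hx\|$ on $S_U$. For $J\ne\emptyset$ this is \eqref{iso} for the subproblem. For $J=\emptyset$ it says that $S_U=\{\hx\}$.

\item The \emph{reduction constant} $\sigma(K,N)$ is the supremum of the numbers $r>0$ such that every $X\subseteq\R^n$ with $K\subseteq\conv X$ has a subset $Y$ with $|Y|\le N$ and $rK\subseteq\conv Y$. It is $0$ if there is no such $r$, and it never exceeds $1$. For $r<\sigma(K,N)$ it is enough to assume $K\subseteq\overline{\conv}\,X$, since then $\inte K\subseteq\conv X$.

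\item All measures on $\R^n$ are finitely supported probability measures. For such a measure $\mu$ and $\lambda\ge1$, let
\[
D_\lambda(\mu):=\Big\{\sum_v\alpha_vv\ \Big|\ 0\le\alpha_v\le\lambda\mu(v),\ \sum_v\alpha_v\le1\Big\}.
\]
Requiring $\sum_v\alpha_v=1$ gives the \emph{zonoid trimmed region} of depth $1/\lambda$ \cite{KM}, and the two sets agree when $\mu$ is symmetric and $\lambda\ge2$. Such sets are also studied, under the name of metronoids, in \cite{HS}.

\item The \emph{depth constant} $\delta(K,\lambda)$ is the supremum of the numbers $r\ge0$ such that $rK\subseteq D_\lambda(\mu)$ for some symmetric measure $\mu$ on $K$. It never exceeds $1$.
\end{itemize}

\begin{lemma}\label{basic}
Let $V$ be a random vector with law $\mu$, and let $h$ be the support function of $D_\lambda(\mu)$.
\begin{enumerate}
\item[(i)] If $\lambda\le\lambda'$, then $D_\lambda(\mu)\subseteq D_{\lambda'}(\mu)\subseteq(\lambda'/\lambda)D_\lambda(\mu)$.
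\item[(ii)] If $\mu\ge\gamma\mu'$ for a measure $\mu'$ and some $\gamma\in(0,1]$, then $\gamma D_\lambda(\mu')\subseteq D_\lambda(\mu)$.
\item[(iii)] $h(x)\ge y\min\{1,\lambda\,\Prob(\ip{V}{x}\ge y)\}$ for all $y\ge0$.
\item[(iv)] $h(x)\le(\lambda\,\E|\ip{V}{x}|^k)^{1/k}$ for all real $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (i) and (ii) follow by scaling the coefficients. Next, $h(x)$ is the maximum of $\E[\chi(V)\ip{V}{x}]$ over the functions $\chi$ with $0\le\chi\le\lambda$ and $\E\chi(V)\le1$. For (iii), take the largest admissible multiple of the indicator of $\{\ip{V}{x}\ge y\}$. For (iv), use H\"older's inequality, noting that the norm of $\chi$ for the exponent conjugate to $k$ is at most $\lambda^{1/k}$.
\end{proof}

By polarity, $\sigma$ is also a Helly-type constant.

\begin{proposition}\label{helly}
Let $0<r<\sigma(K,N)$ and $R>0$. If a family of closed convex sets containing the origin has its intersection in $RB$, then some subfamily of at most $N$ sets has its intersection in $(R/r)B$.
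\end{proposition}

\begin{proof}
Let $X$ be the union of the polars of the sets. Then $0\in X$ and $X^\circ\subseteq RB$, so $\overline{\conv}\,X=X^{\circ\circ}\supseteq R^{-1}K$. Choose $Y\subseteq X$ with $|Y|\le N$ and $\conv Y\supseteq(r/R)K$. For each $y\in Y$ select a set whose polar contains $y$. The intersection of the selected sets lies in $Y^\circ\subseteq(R/r)B$.
\end{proof}

In particular, if an intersection of closed convex sets has diameter $R\in(0,\infty)$, then at most $N$ of the sets have an intersection of diameter at most $2R/r$.

\begin{theorem}[Reduction of isolated efficiency]\label{transfer}
Let $\hx$ be an isolated efficient solution of $(P)$ with constant $\nu$, and let $0<r<\sigma(K,N)$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a subproblem $(J,U)$ of size at most $N$ such that
\[
\max\{\eta,\Delta_J(x)\}\ge r\nu\|x-\hx\|\qquad\forall x\in S_U.
\]
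\item[(ii)] If \eqref{Q} holds, some subproblem of size at most $N$ isolates $\hx$ with constant $r\nu$.
\end{enumerate}
For each $r>\sigma(K,N)$, both conclusions fail for some linear problem satisfying \eqref{Q}.
\end{theorem}

\begin{proof}
We may assume $\hx=0$.

(i) The sets $\{f_i\le f_i(0)+\eta\}$, $i\in I$, and $\{g_t\le0\}$, $t\in T$, are closed and convex and contain $0$. By \eqref{iso}, their intersection lies in $(\eta/\nu)B$. Proposition~\ref{helly} selects at most $N$ of them, with index sets $J$ and $U$, whose intersection lies in $(\eta/(r\nu))B$. If $x\in S_U$, convexity shows that $\eta x/\max\{\eta,\Delta_J(x)\}$ belongs to all the selected sets. This is the required inequality.

(ii) For $w\in\nu K$, the origin minimizes the finite convex function $\max_i\{f_i(x)-f_i(0)\}-\ip{w}{x}$ over $S$. Hence $w\in F_*(0)+N_S(0)$. Let $X:=F(0)\cup\R_+G(0)$. If $\xi\in F_*(0)$ and $0\ne\zeta\in G_*(0)$, then $(1-\varepsilon)\xi+\varepsilon(\zeta/\varepsilon)\in\conv X$ for $0<\varepsilon<1$. So $F_*(0)+G_*(0)\subseteq\overline{\conv}\,X$, and \eqref{Q} gives $\nu K\subseteq\overline{\conv}\,X$.

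Choose $Y\subseteq X$ with $|Y|\le N$ and $r\nu K\subseteq\conv Y$. Form $(J,U)$ by taking, for each $y\in Y$, one objective or active constraint from which $y$ comes. For $x\in S_U$, the subgradient inequality gives $\ip{y}{x}\le\Delta_J(x)$ in the first case and $\ip{y}{x}\le0$ in the second. Thus $r\nu\|x\|\le h_Y(x)\le\Delta_J(x)$.

Finally, let $r>r'>\sigma(K,N)$ and $\nu:=r'/r<1$. There is a set $X$ with $K\subseteq\conv X$ such that no $N$ of its points have $r'K$ in their convex hull. Some finite $X'\subseteq X$ satisfies $\nu K\subseteq\conv X'$. Take the objectives $\ip{v}{\cdot}$, $v\in X'$, and the constraints $g_t\equiv-1$. The origin satisfies \eqref{iso} and \eqref{Q}. By homogeneity, either conclusion would give $h_Y\ge r'\|\cdot\|$ for some $Y\subseteq X'$ with $|Y|\le N$, which is impossible.
\end{proof}

The tolerance $\eta$ cannot be removed from (i), even in one variable. For $f(x)=(-x,-2x)$ and $g_t(x)=x-1/t$, $t=1,2,\dots$, the origin is an isolated efficient solution, but no finite subproblem isolates it.

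The next example shows where the term $N/n^2$ comes from. Its dual ball has only $2n$ vertices, so the loss is not caused by any difficulty in approximating $K$ by a polytope.

\begin{example}\label{ex}
Let $n=2k+1$, with variables $(x_0,x,y)\in\R\times\R^k\times\R^k$ and the maximum norm. Let $\one$ be the vector of ones, and put $z_0:=-\one$ and $z_l:=(k+1)e_l-\one$ for $1\le l\le k$. These points of $\R^k$ sum to zero and span a simplex containing the $\ell_1$ unit ball. Consider
\[
\text{minimize }(x_0,x_0)\quad\text{subject to }\ \epsilon x_i+\ip{z_l}{y}\le x_0,\qquad \epsilon=\pm1,\ 1\le i\le k,\ 0\le l\le k.
\]
Feasible points satisfy $x_0\ge\|x\|_\infty+\|y\|_\infty$, so the origin is isolated efficient with $\nu=1$.

Now keep only $N$ constraints. Some pair $(\epsilon,i)$ occurs in at most $N/(2k)$ of them, say for $l\in\Lambda$. Put $\gamma:=|\Lambda|/(k+1)$. The map $y\mapsto(\ip{z_l}{y})_{l=0}^k$ is onto the vectors with zero sum. So there is $y$ with $\ip{z_l}{y}=\gamma-1$ for $l\in\Lambda$ and $\ip{z_l}{y}=\gamma$ otherwise. The point $(\gamma,\epsilon e_i,y)$ satisfies the retained constraints and has norm at least $1$. Therefore the subproblem cannot isolate the origin with a constant larger than $\gamma\le N/(2k(k+1))$.
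\end{example}

\section{Reduction bounds via entropy}

For a polytope $Q\subseteq\R^d$, possibly empty, define
\[
H(Q):=\inf_{c\in\R^d}\ \log\int_Qe^{-\ip{c}{z}}\,dz\in[-\infty,\infty).
\]
Up to sign, this is the entropic barrier of $Q$ at the origin \cite{BE}. It is monotone in $Q$, and $H(\alpha Q)=H(Q)+d\log\alpha$ for $\alpha>0$. If $0\notin\inte Q$, then $H(Q)=-\infty$: choose $c\ne0$ with $\ip{c}{z}\ge0$ on $Q$ and let its length tend to infinity.

Suppose that $0\in\inte Q$. The integral is then coercive in $c$, so the infimum is attained at some $c$. The function
\[
\rho(z):=e^{-\ip{c}{z}-H(Q)},\qquad z\in\R^d,
\]
satisfies $\int_Q\rho=1$ and, by the optimality of $c$, $\int_Qz\rho(z)\,dz=0$. Let $x_k$ be the outer unit normals of the facets of $Q$, and let $\omega_k>0$ be the surface integral of $\rho$ over the $k$-th facet. For $u\in\R^d$ put
\[
a_Q(u):=\sum_k\omega_k\ip{u}{x_k}_+,\qquad \bar a_Q(u):=\sum_k\omega_k|\ip{u}{x_k}|.
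\]
Note that $\bar a_Q(u)>0$ for $u\neq0$. The divergence theorem gives $\sum_k\omega_kx_k=\int_Q\nabla\rho=-c$, and hence
\begin{equation}\label{cu}
|\ip{c}{u}|\le\bar a_Q(u).
\end{equation}

We will use Pr\'ekopa's theorem \cite{Pr} twice, in this form: if $\{(z,y)\mid z\in M_y\}$ is a convex subset of $\R^d\times\R$ with bounded sections $M_y$, then $y\mapsto\int_{M_y}\rho$ is log-concave.

The first lemma says that adding a short segment yields a fixed fraction of the first-order gain, even after $c$ has been optimized again.

\begin{lemma}\label{add}
If $0\in\inte Q$ and $\bar a_Q(u)\le1/10$, then $H(Q+[0,u])\ge H(Q)+a_Q(u)/50$.
\end{lemma}

\begin{proof}
Put $Q^+:=Q+[0,u]$, $a:=a_Q(u)$ and $A:=\int_{Q^+\setminus Q}\rho$. Up to a null set, $Q^+\setminus Q$ is the disjoint union of the prisms swept out by the facets with $\ip{u}{x_k}>0$. Therefore $A=a\int_0^1e^{-y\ip{c}{u}}dy$, and \eqref{cu} gives
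\[
0.9\,a\le A\le e^{1/10}a\le1/9.
\]
We have $H(Q^+)-H(Q)=\inf_\xi\log\int_{Q^+}e^{-\xi}\rho$, where $\xi$ ranges over the linear forms. Fix $\xi$. Since $\int_Q\xi\rho=0$,
\begin{equation}\label{jensen}
\int_Qe^{-\xi}\rho=1+\int_Q(e^{-\xi}-1+\xi)\rho\ge1+e^{-1}\int_{Q\cap\{|\xi|\ge1\}}\rho.
\end{equation}
If the last integral is at least $A$, then $\int_{Q^+}e^{-\xi}\rho\ge1+A/e$.

Otherwise, consider the log-concave function $R(y):=\int_{Q^+\cap\{\xi\ge y\}}\rho$. It satisfies $R(-1)\ge1-A$ and $R(1)\le2A$, so
\[
R(3)\le\frac{R(1)^2}{R(-1)}\le\frac{4A^2}{1-A}\le\frac A2.
\]
Thus the part of $Q^+\setminus Q$ where $\xi<3$ has $\rho$-mass at least $A/2$. Together with \eqref{jensen}, this gives $\int_{Q^+}e^{-\xi}\rho\ge1+e^{-3}A/2$.

In both cases the integral is at least $1+0.022\,a$. Since $a\le1/10$, its logarithm is at least $a/50$.
\end{proof}

Let $u_0,\dots,u_m$ be nonzero vectors spanning $\R^d$. For $w\in\R^{m+1}$, with entries of any sign, put
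\[
h_w(x):=\sum_{j=0}^mw_j\ip{u_j}{x}_+,\qquad Q(w):=\{z\mid\ip{z}{x}\le h_w(x)\ \forall x\in\R^d\},\qquad\varphi(w):=H(Q(w)).
\]
The function $h_w$ is linear on each of the finitely many polyhedral cones cut out by the hyperplanes $u_j^\perp$. So finitely many of the inequalities suffice to describe $Q(w)$, which is therefore a polytope. For $w\ge0$ it is the zonotope $\sum_j[0,w_ju_j]$, with support function $h_w$.

\begin{lemma}\label{super}
If $\varphi(w)>-\infty$, then for all $w'\in\R^{m+1}$,
\[
\varphi(w')\le\varphi(w)+\sum_{j=0}^m(w'_j-w_j)\,a_{Q(w)}(u_j).
\]
\end{lemma}

\begin{proof}
Let $\rho$, $x_k$ and $\omega_k$ be attached to $Q(w)$. A finite description of a full-dimensional polytope contains an inequality for each facet, so the $k$-th facet lies in the hyperplane $\ip{z}{x_k}=h_w(x_k)$. Put
\[
M_y:=\{z\mid\ip{z}{x_k}\le(1-y)h_w(x_k)+yh_{w'}(x_k)\ \ \forall k\}.
\]
Then $M_0=Q(w)$ and $M_1\supseteq Q(w')$. The function $y\mapsto\log\int_{M_y}\rho$ is concave and vanishes at $0$. The $k$-th facet moves with normal velocity $h_{w'}(x_k)-h_w(x_k)$, so the derivative at $0$ is
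\[
\sum_k\omega_k\big(h_{w'}(x_k)-h_w(x_k)\big)=\sum_j(w'_j-w_j)\,a_{Q(w)}(u_j).
\]
By concavity this number is at least $\log\int_{M_1}\rho$, which is at least $\varphi(w')-\varphi(w)$.
\end{proof}

\begin{proposition}[Sparsification of asymmetric zonotopes]\label{sparse}
Suppose that $Z:=\sum_{j=0}^m[0,u_j]$ satisfies $-Z\subseteq\beta Z$, where $\beta\ge1$. Then there is $s\in\R_+^{m+1}$ with at most $10^6\beta d$ nonzero entries such that
\[
s_0\le200\qquad\text{and}\qquad Z\subseteq\sum_{j=0}^m[0,s_ju_j].
\]
\end{proposition}

\begin{proof}
The hypothesis reads $h_\one(-x)\le\beta h_\one(x)$. Since the $u_j$ span $\R^d$, it implies $0\in\inte Z$. The argument has four steps.

\textbf{Step 1: the potential.} Lemma~\ref{super} with $w=\one$ and $w'=\alpha\one$ gives $d\log\alpha\le(\alpha-1)\sum_ja_Z(u_j)$ for all $\alpha>0$. Hence $\sum_ja_Z(u_j)=d$. Put $b_0:=a_Z(u_0)+d$ and $b_j:=a_Z(u_j)$ for $j\ge1$, so that $\sum_jb_j=2d$. For $s\ge0$ and $\tau\in\R$ define
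\[
\Psi(s,\tau):=\varphi(s-\tau\one)-\varphi(\one)+200d\,\tau-\sum_jb_js_j.
\]
Then $\Psi(0,-1)=-200d$. Lemma~\ref{super} with $w=\one$ also gives
\begin{equation}\label{upper}
\Psi(s,\tau)\le d\,(199\tau-1-s_0).
\end{equation}
Let $\eta:=1/(2000(1+\beta))$. Starting from any pair $(s,\tau)$ with finite potential, Steps 2 and 3 raise $\Psi$ by at least $\eta$ and change only one entry of $s$.

\textbf{Step 2: moving $\tau$.} For fixed $c$, the integral of $e^{-\ip{c}{z}}$ over $Q(s-\tau\one)$ is nonincreasing and left-continuous in $\tau$. So $\Psi(s,\cdot)$ is upper semicontinuous. It equals $-\infty$ for $\tau\ge\max_js_j$, and by \eqref{upper} it tends to $-\infty$ as $\tau\to-\infty$. It therefore attains its maximum at some $\tau_0$.

Put $w:=s-\tau_0\one$. As $0\in\inte Q(w)$, we have $h_w\ge\gamma h_\one$ for some $\gamma>0$. Thus $Q(w-\varepsilon\one)\supseteq(1-\varepsilon/\gamma)Q(w)$ for $0<\varepsilon<\gamma$. Consequently there is $\tau_1>\tau_0$ with
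\[
\Psi(s,\tau_0)\ge\Psi(s,\tau_1)\ge\Psi(s,\tau_0)-\eta\ge\Psi(s,\tau)-\eta.
\]
Let $Q:=Q(s-\tau_1\one)$, $a_j:=a_Q(u_j)$ and $\bar a_j:=\bar a_Q(u_j)$. The first inequality above and Lemma~\ref{super} give
\[
200d\,(\tau_1-\tau_0)\le\varphi(s-\tau_0\one)-\varphi(s-\tau_1\one)\le(\tau_1-\tau_0)\sum_ja_j.
\]
Hence $\sum_ja_j\ge200d$.

\textbf{Step 3: adding a segment.} With $x_k$ and $\omega_k$ attached to $Q$,
\[
\sum_j\bar a_j=\sum_k\omega_k\big(h_\one(x_k)+h_\one(-x_k)\big)\le(1+\beta)\sum_k\omega_kh_\one(x_k)=(1+\beta)\sum_ja_j.
\]
Since $\sum_jb_j=2d\le\frac1{100}\sum_ja_j$, it follows that
\[
\sum_j\Big(\frac{a_j}{50}-b_j\Big)\ge\frac1{100}\sum_ja_j\ge\frac1{100(1+\beta)}\sum_j\bar a_j=20\eta\sum_j\bar a_j.
\]
Choose $j$ with $a_j/50-b_j\ge20\eta\,\bar a_j$, and increase $s_j$ by $\alpha:=1/(10\bar a_j)$. The new polytope contains $Q+[0,\alpha u_j]$. By Lemma~\ref{add}, the potential at $\tau_1$ increases by at least $\alpha(a_j/50-b_j)\ge2\eta$. The net gain of Steps 2 and 3 is at least $\eta$.

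\textbf{Step 4: conclusion.} Start from $(0,-1)$ and perform $\lceil200d/\eta\rceil\le10^6\beta d$ rounds. We reach a pair $(s,\tau)$ with $\Psi(s,\tau)\ge0$ in which $s$ has at most $10^6\beta d$ nonzero entries. By \eqref{upper}, $\tau>0$ and $s_0\le199\tau$. Since $\varphi(s-\tau\one)$ is finite, $0\in Q(s-\tau\one)$, that is, $h_s\ge\tau h_\one$. The vector $s/\tau$ has the required properties.
\end{proof}

From now on $C_0:=2\cdot10^6$.

\begin{theorem}[Selection of atoms]\label{select}
Let $\mu$ be a finitely supported probability measure on $\R^n$ with mean zero, and let $\lambda\ge1$. There is a set $Y$ of at most $C_0\lambda n$ atoms of $\mu$ such that
\[
D_\lambda(\mu)\subseteq200\conv Y.
\]
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_m$ be the atoms. Put $u_0:=(0,-1)$ and $u_j:=\lambda\mu(v_j)(v_j,1)$ for $j\ge1$. We work in the span of these vectors, whose dimension $d$ is at most $n+1\le2n$. We have $\lambda u_0+\sum_{j\ge1}u_j=0$, and all coefficients of this relation lie in $[1,\lambda]$. Taking the scalar product with $x$ and separating positive and negative terms, we obtain
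\[
\sum_{j\ge0}\ip{u_j}{-x}_+\le\lambda\sum_{j\ge0}\ip{u_j}{x}_+.
\]
So Proposition~\ref{sparse} applies with $\beta=\lambda$. Let $s$ be the vector it provides and $Y:=\{v_j\mid j\ge1,\ s_j>0\}$. Then $|Y|\le C_0\lambda n$, and every point of $Z$ can be written as
\begin{equation}\label{rep}
\sum_{v\in Y}\gamma_v(v,1)-(0,\gamma_0),\qquad\gamma_v\ge0,\quad0\le\gamma_0\le200.
\end{equation}
Applying \eqref{rep} to $(0,1)=\lambda^{-1}\sum_{j\ge1}u_j\in Z$ shows that $0\in\conv Y$. If $z=\sum_j\alpha_jv_j\in D_\lambda(\mu)$, then
\[
(z,0)=\sum_{j\ge1}\frac{\alpha_j}{\lambda\mu(v_j)}u_j+\Big(\sum_{j\ge1}\alpha_j\Big)u_0\in Z.
\]
Now \eqref{rep} gives $z=\sum_{v\in Y}\gamma_vv$ with $\sum_{v\in Y}\gamma_v=\gamma_0\le200$. Hence $z\in200\conv Y$.
\end{proof}

\begin{theorem}[Characterization via zonoid depth]\label{char}
Let $N\ge C_0n$.
\begin{enumerate}
\item[(i)] For every norm, $\sigma(K,N)\ge\delta(K,N/n)/(200C_0)$.
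\item[(ii)] For every absolute norm, $\sigma(K,N)\le8\,\delta(K,N/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\lambda:=N/(C_0n)$. Let $\mu$ be a symmetric measure on $K$ with $rK\subseteq D_\lambda(\mu)$, and let $K\subseteq\conv X$. Write each atom $v$ of $\mu$ as a finite convex combination $v=\sum_{y\in X}\gamma_{vy}y$, and put $\widetilde\mu(y):=\sum_v\mu(v)\gamma_{vy}$. This is a measure on $X$ with mean zero. Replacing coefficients $\alpha_v$ by $\widetilde\alpha_y:=\sum_v\alpha_v\gamma_{vy}$ shows that $D_\lambda(\mu)\subseteq D_\lambda(\widetilde\mu)$. Theorem~\ref{select} gives $Y\subseteq X$ with $|Y|\le N$ and $rK\subseteq200\conv Y$. Hence $\sigma(K,N)\ge\delta(K,\lambda)/200$, and Lemma~\ref{basic}(i) gives $\delta(K,\lambda)\ge\delta(K,N/n)/C_0$.

(ii) Write $\R^n=\R^{n_1}\times\R^{n_2}$ with $n_1=\lfloor n/2\rfloor$, and let $K_1,K_2$ be the projections of $K$. Since the norm is absolute, $K$ contains $K_1\times\{0\}$ and $\{0\}\times K_2$. Let $z_0,\dots,z_{n_2}$ be the vertices of a simplex that contains $K_2$ and has its centroid at the origin. The convex hull of $X:=K_1\times\{z_0,\dots,z_{n_2}\}$ contains $K$. So, for $0<r<\sigma(K,N)$, there are points $(v_j,z_{l(j)})\in X$, $1\le j\le N$, repetitions allowed, whose convex hull contains $rK$.

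Let $v\in rK_1$, and write $(v,0)$ as a convex combination of these points with coefficients $\alpha_j$. Barycentric coordinates in a simplex are unique, so the coefficients belonging to each vertex $z_l$ add up to $1/(n_2+1)$. In particular $\alpha_j\le2/n$ for all $j$. Let $\mu_1$ give mass $1/(2N)$ to each of the points $\pm(v_j,0)$. It is a symmetric measure on $K$, and we have shown that $rK_1\times\{0\}\subseteq D_{4N/n}(\mu_1)$.

Exchanging the factors gives a symmetric measure $\mu_2$ on $K$ with $\{0\}\times rK_2\subseteq D_{4N/n}(\mu_2)$. For $\mu:=(\mu_1+\mu_2)/2$ we conclude that
\[
rK\subseteq D_{4N/n}(\mu_1)+D_{4N/n}(\mu_2)\subseteq2D_{4N/n}(\mu)\subseteq8D_{N/n}(\mu).\qedhere
\]
\end{proof}

The constant $\sigma$ is a worst case over all problems $(P)$, whereas $\delta$ involves only the choice of one measure on $K$. This is what makes the computations of the next two sections possible.

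\section{Reduction bounds for arbitrary norms}

Let $\sigma_n(N)$ be the infimum of $\sigma(K,N)$ over all norms on $\R^n$.

\begin{theorem}[Reduction for the least favourable norm]\label{worst}
There is an absolute constant $c>0$ such that, for $N\ge C_0n$,
\[
c\min\Big\{\frac N{n^2},\frac1{\sqrt n}\Big\}\le\sigma_n(N)\le8\min\Big\{\frac N{n^2},\frac1{\sqrt n}\cdot\frac{\log N}{\log n}\Big\}.
\]
In particular, if also $N\le n^\kappa$, then $\sigma_n(N)$ has order $\min\{N/n^2,n^{-1/2}\}$, with constants depending only on $\kappa$.
\end{theorem}

\begin{proof}
Put $\lambda:=N/n$.

\emph{Lower bound.} Both $\sigma$ and $\delta$ are invariant under invertible linear maps. By John's theorem \cite{Jo}, we may assume that $K$ lies in the Euclidean unit ball and that some symmetric, finitely supported random vector $V\in K$ satisfies $\E\ip{V}{x}^2=\|x\|_2^2/n$ for all $x$. Let $\mu$ be its law. Fix $x$ with $\|x\|_2=1$, and put $W:=\ip{V}{x}$ and $h:=h_{D_\lambda(\mu)}(x)>0$.

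Lemma~\ref{basic}(iii) with $y=2h$ gives $\lambda\Prob(W\ge2h)\le1/2$. So the coefficients $\alpha_v=\lambda\mu(v)$ for $\ip{v}{x}\ge2h$, and $\alpha_v=0$ otherwise, are admissible in the definition of $D_\lambda(\mu)$. This yields $\E[W;\,W\ge2h]\le h/\lambda$. Since $W$ is symmetric and $W\le1$,
\[
\frac1{2n}=\E W_+^2\le4h^2+\frac h\lambda.
\]
Hence $h\ge\frac14\min\{\lambda/n,n^{-1/2}\}$. As $h_K(x)\le1$, the same bound holds for $\delta(K,\lambda)$, and Theorem~\ref{char}(i) applies.

\emph{First upper bound.} Let $K$ be the $\ell_1$ unit ball. For any random vector $V\in K$, some coordinate satisfies $\E|V_i|\le1/n$. Lemma~\ref{basic}(iv) with $k=1$ and $x=e_i$ gives $\delta(K,\lambda)\le\lambda/n$. By Theorem~\ref{char}(ii), $\sigma(K,N)\le8N/n^2$.

\emph{Second upper bound.} The bound exceeds $1$ for $n<4$, so let $n\ge4$. We use the nearly orthogonal vectors of DeVore \cite{DV}. Choose a prime $b$ with $\sqrt n/2\le b\le\sqrt n$. As $b\ge2$, we have $b^2\ge\sqrt n$, that is, $\log b\ge\frac14\log n$. Put $k:=\lfloor\log N/\log b\rfloor\ge1$. Then $k/b\le8\log N/(\sqrt n\log n)$, so it suffices to prove $\sigma_n(N)\le k/b$, and we may assume $k<b$.

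To each polynomial $\pi$ of degree at most $k$ over the field with $b$ elements, attach the indicator of its graph divided by $\sqrt b$. This is a Euclidean unit vector $v_\pi\in\R^{b^2}\subseteq\R^n$. There are $b^{k+1}>N$ such vectors. Two distinct polynomials agree at no more than $k$ points, so $0\le\ip{v_\pi}{v_{\pi'}}\le k/b$ for $\pi\ne\pi'$.

Let $X$ consist of all the $\pm v_\pi$ and all the $\pm e_i/b$. Then $K:=\conv X$ is the dual ball of a norm. If $Y\subseteq X$ and $|Y|\le N$, some $v_\pi$ does not belong to $Y$. For it, $h_Y(v_\pi)\le k/b$ while $h_K(v_\pi)\ge1$. Thus $\sigma(K,N)\le k/b$.
\end{proof}

Combine this with Theorem~\ref{transfer}. Under \eqref{Q}, and whatever the norm, an isolated efficient solution with constant $\nu$ is isolated with a constant of order $\nu/\sqrt n$ by a subproblem of size $O(n^{3/2})$. Example~\ref{ex} shows that the exponent $3/2$ cannot be lowered, even for linear problems with two objectives.

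\section{Reduction bounds for $\ell_q$ norms}

In this section $\|\cdot\|=\|\cdot\|_q$. So $K$ is the unit ball of $\ell_{q^*}^n$, where $1/q+1/q^*=1$. We write $\asymp$ for two-sided inequalities, and $c_q,C_q$ for positive constants, all depending only on $q$.

We need three standard facts. In the first two, $\epsilon$ is a vector of independent uniform signs.
\begin{itemize}
\item Khinchin's inequality: $(\E|\ip{v}{\epsilon}|^k)^{1/k}\le\sqrt k\,\|v\|_2$ for $k\ge2$.
\item The Paley--Zygmund inequality: $\Prob(|\ip{v}{\epsilon}|\ge\|v\|_2/2)\ge3/16$.
\item The unit ball of a normed space of dimension at most $k$ contains a $1/2$-net with at most $5^k$ points. On such a net, every linear form takes a value that is at least half its norm.
\end{itemize}
The block constructions below are adapted from polytopal approximation of $\ell_q$ balls; see \cite{BGK}.

\begin{theorem}[Reduction for $\ell_q$ norms]\label{lq}
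Let $N\ge C_0n$ and $L:=\min\{n,\log(N/n)\}$. Then
\[
\sigma(K,N)\asymp
\begin{cases}
\sqrt{L/n},&1\le q\le2,\\[3pt]
\min\big\{(N/n^2)^{1-1/q},\ (L/n)^{1/q}\big\},&2<q<\infty,\\[3pt]
\min\{N/n^2,\ 1\},&q=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\lambda:=N/n$. By Theorem~\ref{char}, it suffices to estimate $\delta(K,\lambda)$. In each step, $V$ is a symmetric random vector in $K$ with law $\mu$, and $h$ is the support function of $D_\lambda(\mu)$.

\textbf{Step 1: upper bounds.} Let $\mu$ be arbitrary. For $q>2$, some coordinate satisfies $\E|V_i|^{q^*}\le1/n$. Lemma~\ref{basic}(iv) then gives $h(e_i)\le(\lambda/n)^{1/q^*}$. So $\delta(K,\lambda)\le(N/n^2)^{1-1/q}$.

For the bounds involving $L$ we may assume $\log\lambda<n$, because $\delta\le1$. Put $k:=\lceil\log\lambda\rceil$, so that $2\le k\le\min\{n,2L\}$ and $\lambda^{1/k}\le e$. Averaging Lemma~\ref{basic}(iv) over the sign vectors, we find a sign vector $x$ with
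\[
h(x)\le e\max_{v\in K}(\E|\ip{v}{\epsilon}|^k)^{1/k},\qquad\|x\|_q=n^{1/q}.
\]
If $q\le2$, then $\|v\|_2\le n^{1/q-1/2}$ on $K$, and Khinchin's inequality gives $\delta(K,\lambda)\le e\sqrt{k/n}$.

If $q>2$, the $k$ coordinates of $v\in K$ of largest modulus contribute at most $k^{1/q}$ to $|\ip{v}{\epsilon}|$. The others have modulus at most $k^{-1/q^*}$, so their Euclidean norm is at most $k^{1/2-1/q^*}$. By Khinchin's inequality they contribute at most $k^{1/q}$ to the moment. Hence $\delta(K,\lambda)\le2e(k/n)^{1/q}$.

\textbf{Step 2: lower bound for $q=\infty$.} Let $V$ be uniform on the vectors $\pm e_i$. Lemma~\ref{basic}(iii) gives $h(x)\ge\min\{1,\lambda/(2n)\}\|x\|_\infty$.

\smallskip
In the remaining steps $k:=\min\{n,\lfloor\frac14\log\lambda\rfloor\}$. Then $k\ge1$, $k\ge L/8$ and $e^{4k}\le\lambda$.

\textbf{Step 3: lower bound for $q\le2$.} Split the coordinates into $k$ nonempty blocks of size at most $b:=\lceil n/k\rceil\le2n/k$. Let $\zeta$ be uniform on a $1/2$-net of the unit ball of $\ell_{q^*}^k$ with at most $5^k$ points, independent of $\epsilon$. Put $V_i:=b^{-1/q^*}\zeta_l\epsilon_i$ for $i$ in the $l$-th block. Then $V$ is symmetric and lies in $K$.

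Fix $x$, and let $x^l$ be its restriction to the $l$-th block. With probability at least $(3/16)^k$,
\[
|\ip{x^l}{\epsilon}|\ge\tfrac12\|x^l\|_2\ge\tfrac12b^{1/2-1/q}\|x^l\|_q\qquad\text{for all }l.
\]
Given $\epsilon$, with probability at least $5^{-k}$ the sum $\sum_l\zeta_l\ip{x^l}{\epsilon}$ is at least half the $\ell_q$ norm of $(\ip{x^l}{\epsilon})_l$. Hence $\ip{V}{x}\ge\frac14b^{-1/2}\|x\|_q$ with probability at least $(3/80)^k\ge1/\lambda$. By Lemma~\ref{basic}(iii), $\delta(K,\lambda)\ge\frac14b^{-1/2}$.

\textbf{Step 4: lower bound for $2<q<\infty$.} Put $\theta:=q^*/2\in(1/2,1)$ and again $b:=\lceil n/k\rceil$. This time, split the coordinates into $b$ nonempty blocks of size at most $k$. Let $\mu$ be the average of the laws of three symmetric random vectors in $K$.
\begin{itemize}
\item $V^1$: choose a block uniformly. Then choose a uniform point of a $1/2$-net, with at most $5^k$ points, of the $\ell_{q^*}$ unit ball of that block, and multiply it by a random sign.
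\item $V^2:=n^{-1/q^*}\epsilon$.
\item $V^3$: choose an integer $l\ge0$ with probability $(1-2^{\theta-1})2^{(\theta-1)l}$, and put $m_l:=\lceil n/(\lambda2^{\theta l})\rceil\le n$. Choose a uniform set of $m_l$ coordinates. Give them the values $\pm m_l^{-1/q^*}$ with independent signs, and set the other coordinates to zero.
\end{itemize}
By Lemma~\ref{basic}(ii), we may apply Lemma~\ref{basic}(iii) to each of them with $3h$ in place of $h$. Fix $x$ with $\|x\|_q=1$. Since $b\le16n/L$, it suffices to prove
\begin{equation}\label{goal}
h(x)\ge c_q\min\{b^{-1/q},(\lambda/n)^{1/q^*}\}.
\end{equation}

Call a block \emph{heavy} if the sum of $|x_i|^q$ over it is at least $1/(2b)$. Suppose that at least $b/k$ blocks are heavy. Then $\ip{V^1}{x}\ge\frac12(2b)^{-1/q}$ with probability at least $1/(2k5^k)\ge1/\lambda$, and \eqref{goal} follows.

Otherwise the heavy blocks contain fewer than $b$ coordinates in all. They carry at least half of $\sum_i|x_i|^q$. So the decreasing rearrangement $x_1^*\ge\dots\ge x_n^*$ of the numbers $|x_i|$ satisfies
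\begin{equation}\label{half}
\sum_{j\le b}(x_j^*)^q\ge\frac12.
\end{equation}
We bound the $x_j^*$ in two ways. The Paley--Zygmund inequality applied to $V^2$ gives $\|x\|_2\le C_qn^{1/q^*}h(x)$. Hence
\begin{equation}\label{tail}
x_j^*\le C_q\,h(x)\,n^{1/q^*}j^{-1/2}\qquad(1\le j\le n).
\end{equation}

Next, put $M:=\lambda^{1/(1-\theta)}$, let $j\le\min\{n,M\}$, and choose $l$ with $2^l\le j<2^{l+1}$. A uniform set of $m_l$ coordinates meets the set of the $j$ largest coordinates of $x$ with probability at least
\[
1-e^{-jm_l/n}\ge\frac12\min\Big\{1,\frac{jm_l}n\Big\}\ge\frac{2^{(1-\theta)l}}{2\lambda}.
\]
The last inequality uses the definition of $m_l$ and $2^{(1-\theta)l}\le M^{1-\theta}=\lambda$. Given such a set, fix one of the $j$ largest coordinates in it. With probability at least $1/4$, this coordinate receives the favourable sign and the other terms of $\ip{V^3}{x}$ have a nonnegative sum. Therefore
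\[
\lambda\,\Prob\big(\ip{V^3}{x}\ge m_l^{-1/q^*}x_j^*\big)\ge\frac{1-2^{\theta-1}}8,
\]
and Lemma~\ref{basic}(iii) gives $x_j^*\le C_qh(x)m_l^{1/q^*}$. Since $m_l\le1+2n/(\lambda j^\theta)$ and $\theta/q^*=1/2$,
\begin{equation}\label{head}
x_j^*\le C_q\,h(x)\big(1+(n/\lambda)^{1/q^*}j^{-1/2}\big)\qquad(1\le j\le\min\{n,M\}).
\end{equation}

In \eqref{half}, use \eqref{head} for $j\le M$ and \eqref{tail} for $j>M$. The series $\sum_jj^{-q/2}$ converges, and its tail beyond $M$ is at most $C_qM^{1-q/2}$. Moreover $1-\theta=(q-2)/(2(q-1))$, so $M^{1-q/2}=\lambda^{-(q-1)}=\lambda^{-q/q^*}$. We obtain
\[
\frac12\le C_q\,h(x)^q\big(b+(n/\lambda)^{q/q^*}\big),
\]
which implies \eqref{goal}.
\end{proof}

For fixed $q\in(2,\infty)$, the two terms of the minimum cross at $N=n^{2-1/(q-1)}$, up to a logarithmic factor. Above that size the loss is the one forced by approximating $K$ with a polytope with $N$ vertices. Below it the loss is larger, and it comes from the mechanism of Example~\ref{ex}: the constraints that control one group of variables help only when their effects on the other variables cancel.

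We close by returning to that example. It shows that a subproblem with $N$ constraints may retain only $O(N/n^2)$ of the constant in the maximum norm. By Theorems~\ref{transfer} and~\ref{lq}, for $C_0n\le N\le n^2$ no convex MOSIP problem satisfying \eqref{Q} behaves worse in that norm, up to an absolute factor.

\end{document}
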